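# Classifying and counting the minimal Roesser realizations of generic 2-D convolutional layers with equal channel sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimal realization of a 1-D system is unique up to a change of state basis. We determine what replaces this fact for 2-D convolutional layers with equally many input and output channels. If two edge polynomials of the kernel have full degree and simple nonzero roots, the minimal Roesser realizations correspond, up to similarity, to the uniquely solvable cases of an explicit interpolation problem. For generic kernels we describe these cases by a list of inequalities, which gives the exact number of minimal realizations. A generic single-channel $3\times3$ layer has 18 complex ones, and a generic real $3\times 3$ layer with 64 channels has more than $10^{59}$ real ones. The classification comes from a theorem for arbitrary causal rational 2-D transfer matrices, which describes all realizations whose two state dimensions equal the two McMillan degrees. Examples show that the choice of minimal realization can change a Lipschitz bound from a linear matrix inequality (LMI) by an unbounded factor.

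## 1. Introduction and main results

The two results on convolutional layers come first. The general theorem behind them is in Section 3.

Up to its bias, a convolutional layer with $c$ input and $c$ output channels is the 2-D system with transfer matrix
$$G(z_1,z_2)=\sum_{t_1=0}^{r_1}\sum_{t_2=0}^{r_2}K[t_1,t_2]\,z_1^{-t_1}z_2^{-t_2}.\tag{1}$$
We assume $r_1,r_2\ge1$. A *Roesser realization* of order $(n_1,n_2)$ is a tuple $(A,B,C,D)$ with
$$G=D+C(Z-A)^{-1}B,\qquad Z=\operatorname{diag}(z_1I_{n_1},z_2I_{n_2}).\tag{2}$$
It is *minimal* if $n_1+n_2$ is as small as possible. Two realizations are *similar* if they differ by a change of state basis $\operatorname{diag}(T_1,T_2)$.

Pauli, Gramlich and Allgöwer (2024a) write down a realization of order $(cr_1,cr_2)$ and prove it minimal when $K[r_1,r_2]$ is invertible. In 1-D, Kalman's isomorphism theorem would make this the only minimal realization. In 2-D there are others, and LMI tests can distinguish them. We find all of them under a generic assumption.

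Put $\Delta=z_1^{r_1}z_2^{r_2}$ and let $N=\Delta G$, a polynomial matrix. Call the kernel *regular* if

- $\det N(0,z_2)$ has $cr_2$ distinct nonzero roots $\beta_i$, and
- $\det N(z_1,0)$ has $cr_1$ distinct nonzero roots $\alpha_j$.

Generic kernels are regular. Through each root passes a branch of the curve $\det N=0$, carrying a null vector of $N$. That is, there are power series with
$$N(z_1,\eta_i(z_1))\,v_i(z_1)=0,\qquad N(\xi_j(z_2),z_2)\,w_j(z_2)=0,$$
where $\eta_i(0)=\beta_i$, $\xi_j(0)=\alpha_j$, $v_i(0)\ne0$ and $w_j(0)\ne0$.

A *pattern* is a pair $a\in\{0,\dots,r_1\}^{cr_2}$, $b\in\{0,\dots,r_2\}^{cr_1}$ with
$$\textstyle\sum_i a_i+\sum_j b_j=cr_1r_2.\tag{3}$$
Let $\mathcal P_{k,l}$ be the space of polynomial row vectors of length $c$ and bidegree at most $(k,l)$. Let $\mathcal P_{k,l}(a,b)$ consist of those $f\in\mathcal P_{k,l}$ for which
$$f(z_1,\eta_i)\,v_i=O(z_1^{a_i}),\qquad f(\xi_j,z_2)\,w_j=O(z_2^{b_j})\qquad\text{for all } i,j.\tag{4}$$
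The pattern is *poised* if $\mathcal P_{r_1-1,r_2-1}(a,b)=0$. By (3), this says that one square matrix is nonsingular.

**Theorem 1.** *Let $K$ be regular. All minimal complex realizations of (1) have order $(cr_1,cr_2)$, and their similarity classes are in bijection with the poised patterns.*

*Given a poised pattern, let the rows of $F_1$ and $F_2$ be bases of $\mathcal P_{r_1-1,r_2}(a,b)$ and $\mathcal P_{r_1,r_2-1}(a,b)$. The associated realization is the unique constant solution of*
$$\begin{bmatrix}z_1F_1\\ z_2F_2\\ N\end{bmatrix}=\begin{bmatrix}A&B\\ C&D\end{bmatrix}\begin{bmatrix}F_1\\F_2\\ \Delta I_c\end{bmatrix}.\tag{5}$$

*If $K$ is real, the real minimal realizations, up to real similarity, correspond to the poised patterns that assign equal values to complex conjugate roots.*

It remains to decide which patterns are poised. Call a pattern *admissible* if
$$\sum_i(a_i-s)_++\sum_j(b_j-t)_+\ \ge\ c(r_1-s)(r_2-t)\tag{6}$$
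for all integers $0\le s\le r_1$ and $0\le t\le r_2$. Let $\nu(c,r_1,r_2)$ be the number of admissible patterns.

**Theorem 2.** *For a regular kernel, every poised pattern is admissible. For a generic kernel, every admissible pattern is poised. Hence a generic layer (1) has exactly $\nu(c,r_1,r_2)$ minimal complex realizations up to similarity. For even $c$, a generic real layer has at least $\nu(c/2,r_1,r_2)$ real ones. Moreover,*
$$\nu(c,1,1)=\binom{2c}{c},\qquad \nu(c,2,2)=\sum_{k=c}^{2c}\frac{(4c)!}{k!\,k!\,(4c-2k)!},$$
*and for fixed $r_1,r_2$ and $c\to\infty$,*
$$\nu(c,r_1,r_2)\sim(r_1+1)^{cr_2}(r_2+1)^{cr_1}\sqrt{\frac{6}{\pi c\,r_1r_2(r_1+r_2+4)}}.\tag{7}$$

For $3\times3$ kernels and $c=1,2,3$, the counts are $18$, $1050$ and $70686$, and $\nu(32,2,2)\approx5\cdot10^{59}$. The realization of Pauli et al. is the single pattern $a_i=r_1$, $b_j=0$.

## 2. Related work and background

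Gramlich et al. (2023) proposed analyzing convolutional networks through the model of Roesser (1975). The realization of Pauli et al. (2024a) extends that of Varoufakis et al. (1987) to several channels. It is used for Lipschitz estimation (Pauli et al., 2024b) and for parameterizing Lipschitz-bounded layers (Pauli et al., 2024c). These methods work with one fixed realization.

Minimality in 2-D has been studied since Kung et al. (1977) and Eising (1978). Gu et al. (1991) give an algorithm for absolutely minimal realization. Doan et al. (2015) characterize its existence for scalar systems of first degree and give a sufficient condition for some higher degrees. Kummert's theorem provides absolutely minimal realizations of square rational inner functions (Knese, 2019). For the related Fornasini–Marchesini model, Abreu et al. (2026) describe the characterization of minimal realizations as long open. We know of no published classification or count for multichannel layers.

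Several ideas below are borrowed.

- States as spaces of rational functions go back to Fuhrmann (1976), and vector bundles attached to transfer matrices to Martin and Hermann (1978).
- The link between linear determinantal representations and sheaves without cohomology is classical (Vinnikov, 1989; Beauville, 2000; Eisenbud and Schreyer, 2003).
- The role of submodules parallels that of invariant subspaces in minimal factorization (Bart et al., 1980).
- The inequalities (6) are of Gale–Ryser type (Ryser, 1957).
- Ciliberto and Miranda (1998) treat interpolation along generic arcs. Our arcs must start on two fixed lines, which creates the obstructions (6).
- The Rolle argument in Lemma 1 is the usual one from Birkhoff interpolation (Atkinson and Sharma, 1969).

Section 3 states the general problem and its solution, Section 4 contains the proofs, and Section 5 gives examples and consequences.

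**Notation.** We write $x_+=\max(x,0)$. *Generic* means outside a proper algebraic subset, so the exceptional real kernels form a null set.

On $Q=\mathbb P^1\times\mathbb P^1$, let $L_i=\{z_i=\infty\}$ and $\mathcal S(k,l)=\mathcal S\otimes\mathcal O(kL_1+lL_2)$. Elements of $\mathcal O^m$ are rows. We use these standard facts (Hartshorne, 1977, 1980):

- $\mathcal O(k,l)$ has no cohomology if $k=-1$ or $l=-1$.
- $H^1(\mathcal O(k,l))=0$ for $k,l\ge0$.
- A torsion-free coherent sheaf on $Q$ lies in its double dual, which is locally free. The quotient has finite support, and the double dual is the largest torsion-free extension with this property.

If $\mathcal S$ is a sheaf of rational row vectors, then $H^0(\mathcal S(-1,0))=\{f\in H^0(\mathcal S):z_1f\in H^0(\mathcal S)\}$, and likewise for $z_2$.

## 3. Problem statement

Let $\mathbb F$ be a field. Let $G\in\mathbb F(z_1,z_2)^{p\times m}$ be *causal*, meaning that it is regular at $(\infty,\infty)$. Let $\delta_1$ be the McMillan degree of $G$ in $z_1$ over the field $\mathbb F(z_2)$, and define $\delta_2$ symmetrically. A realization (2) is *absolutely minimal* if $(n_1,n_2)=(\delta_1,\delta_2)$. The problem is to decide whether such realizations exist and to list them.

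Consider the sheaves of rational row vectors
$$\mathcal E=\mathcal O^m+\mathcal O^pG,\qquad \mathcal H=\mathcal E^{\vee\vee},$$
and the quotient $\mathcal T=\mathcal H/\mathcal E$. This quotient is a finite-dimensional module supported at finitely many points. Its counterpart on a curve is always zero, which is the reason for uniqueness in 1-D.

**Theorem 3.** *Let $G$ be causal and rational.*

1. *Every realization satisfies $n_1\ge\delta_1$ and $n_2\ge\delta_2$.*
2. *If $H^1(\mathcal H(-1,-1))\ne0$, there is no absolutely minimal realization. Otherwise their similarity classes are in bijection with the submodules $S\subset\mathcal T$ for which the natural map*
$$\rho_S:H^0(\mathcal H(-1,-1))\to H^0((\mathcal T/S)(-1,-1))$$
*is bijective.*
3. *For such an $S$, let $\mathcal S\subset\mathcal H$ be its preimage. Let the rows of $X_1$ and $X_2$ be bases of $H^0(\mathcal S(-1,0))$ and $H^0(\mathcal S(0,-1))$. The associated realization is the unique constant solution of*
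$$\begin{bmatrix}z_1X_1\\ z_2X_2\\ G\end{bmatrix}=\begin{bmatrix}A&B\\ C&D\end{bmatrix}\begin{bmatrix}X_1\\X_2\\ I_m\end{bmatrix}.\tag{8}$$

Whenever an absolutely minimal realization exists, part 1 shows that the theorem lists all minimal realizations.

## 4. Proofs for Theorems 1, 2 and 3

### 4.1 Proof of Theorem 3

Call $\mathcal S$ a *state sheaf* if $\mathcal E\subset\mathcal S\subset\mathcal H$ and
$$H^0(\mathcal S(-1,-1))=H^1(\mathcal S(-1,-1))=0.$$
Put $S=\mathcal S/\mathcal E$. By the cohomology sequence of $0\to\mathcal S\to\mathcal H\to\mathcal T/S\to0$, these two conditions hold exactly when $\rho_S$ is bijective and $H^1(\mathcal H(-1,-1))=0$. So we must match absolutely minimal realizations with state sheaves.

For a coherent torsion sheaf $\mathcal F$, let $d_1(\mathcal F)$ be the dimension over $\mathbb F(z_2)$ of its restriction to the generic line $z_2=\text{const}$. Define $d_2$ symmetrically. Both are additive in exact sequences, and both vanish exactly when $\mathcal F$ has finite support. The Smith–McMillan form gives $d_i(\mathcal E/\mathcal O^m)=\delta_i$.

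*Step 1: from a realization to a sheaf.* Put $n=n_1+n_2$ and $X=(Z-A)^{-1}B$. Let $\mathcal S=\mathcal O^nX+\mathcal O^m$. It contains $\mathcal E$ and depends only on the similarity class. Define $\mathcal M$ by the exact sequence
$$0\to\mathcal O(-1,0)^{n_1}\oplus\mathcal O(0,-1)^{n_2}\xrightarrow{\ [\,Z-A,\ -B\,]\ }\mathcal O^n\oplus\mathcal O^m\to\mathcal M\to0.\tag{9}$$
The map $(\zeta,\omega)\mapsto\zeta X+\omega$ induces a surjection $\mathcal M\to\mathcal S$ that is the identity on $\mathcal O^m$. Let $\mathcal N$ be its kernel.

The sheaf $\mathcal M/\mathcal O^m$ is the cokernel of $Z-A$, so $d_i(\mathcal M/\mathcal O^m)=n_i$. Therefore
$$n_i=\delta_i+d_i(\mathcal S/\mathcal E)+d_i(\mathcal N),$$
which proves part 1.

Now suppose $n_i=\delta_i$ for both $i$. Then $\mathcal S/\mathcal E$ and $\mathcal N$ have finite support, and in particular $\mathcal S\subset\mathcal H$. By (9), $\mathcal M(-1,-1)$ has no cohomology, so $\mathcal M$ has no nonzero subsheaf of finite support. Hence $\mathcal N=0$, and $\mathcal S=\mathcal M$ is a state sheaf. Sequence (9) also shows that the rows of $X$ and $I_m$ form a basis of $H^0(\mathcal S)$.

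*Step 2: from a state sheaf to a realization.* Let $\mathcal S$ be a state sheaf, and put
$$V_1=H^0(\mathcal S(-1,0)),\qquad V_2=H^0(\mathcal S(0,-1)).$$
By causality, $\mathcal S=\mathcal O^m$ near $(\infty,\infty)$. If $\mathfrak m$ is the ideal of this point, then
$$0\to\mathcal S(-1,-1)\to\mathcal S(-1,0)\oplus\mathcal S(0,-1)\to\mathfrak m\mathcal S\to0$$
is exact. Indeed, near the point it is the Koszul complex, and elsewhere one of the two twists is trivial. Thus $H^0(\mathfrak m\mathcal S)=V_1\oplus V_2$. Subtracting the value of a section at $(\infty,\infty)$ gives
$$H^0(\mathcal S)=V_1\oplus V_2\oplus\mathbb F^{1\times m}.$$
The rows of $G$ and the spaces $z_iV_i$ lie in $H^0(\mathcal S)$. So (8) has a unique solution, and it satisfies (2).

To find its order, put $\mathcal F=\mathcal S/\mathcal O^m$. Then $d_i(\mathcal F)=\delta_i$ and $V_1=H^0(\mathcal F(-1,0))$. Also, $H^0$ and $H^1$ of $\mathcal F(-1,-1)$ vanish, so $\mathcal F$ has no nonzero subsheaf of finite support. The support of $\mathcal F$ misses $(\infty,\infty)$ and therefore meets $L_2$ in a finite set. Hence $1/z_2$ acts injectively on $\mathcal F$ near $L_2$.

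It follows that the direct image of $\mathcal F$ on the $z_2$-line is free of rank $\delta_1$ near $z_2=\infty$. It also follows that
$$0\to\mathcal F(-1,-1)\to\mathcal F(-1,0)\to\mathcal F(-1,0)|_{L_2}\to0$$
is exact. Taking sections gives $\dim V_1=\delta_1$. By symmetry, $\dim V_2=\delta_2$.

*Step 3: the constructions are inverse.* Start with a state sheaf $\mathcal S$. Steps 2 and 1 produce a state sheaf $\mathcal S'\subset\mathcal S$. The space $H^0((\mathcal S/\mathcal S')(-1,-1))$ lies between $H^0(\mathcal S(-1,-1))=0$ and $H^1(\mathcal S'(-1,-1))=0$ in an exact sequence. As $\mathcal S/\mathcal S'$ has finite support, $\mathcal S'=\mathcal S$.

Conversely, start with an absolutely minimal realization and split $X$ into blocks $X_1,X_2$. By Step 1 and $ZX=AX+B$, the rows of $X_i$ are $\delta_i$ independent elements of $V_i$, hence a basis. Step 2 with these bases returns the realization. Other bases give exactly the similar realizations. ∎

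### 4.2 Proof of Theorem 1

Let $\mathcal H_0=\Delta^{-1}\mathcal O(r_1,r_2)^c$. It consists of the rows with poles of order at most $r_i$ along $z_i=0$ and no other poles. It contains $\mathcal E$, and the two agree away from these two lines.

They also agree at affine points where $N$ is invertible. They agree at $(0,\infty)$ and $(\infty,0)$ too, since regularity makes $K[r_1,0]$ and $K[0,r_2]$ invertible. Hence $\mathcal H=\mathcal H_0$ and $\delta_i=cr_i$. Multiplication by $\Delta$ identifies
$$\mathcal T=\mathbb C[z_1,z_2]^{1\times c}\big/\big(\Delta\,\mathbb C[z_1,z_2]^{1\times c}+\mathbb C[z_1,z_2]^{1\times c}N\big),\tag{10}$$
which is supported at the points $(0,\beta_i)$ and $(\alpha_j,0)$.

A realization of order $(cr_1,cr_2)$ exists, and it is real for real $K$ (Pauli et al., 2024a, Theorem 1). So the minimal realizations are the absolutely minimal ones. Moreover, $H^1(\mathcal H(-1,-1))=0$, and
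$$H^0(\mathcal H(-k,-l))=\Delta^{-1}\mathcal P_{r_1-k,r_2-l}\qquad\text{for }k,l\in\{0,1\}.$$

At $(0,\beta_i)$, the derivative $\partial_{z_2}\det N$ is nonzero. Hence $N$ has corank one there and is locally equivalent to $\operatorname{diag}(I_{c-1},\det N)$. The implicit function theorem gives $\eta_i$, and a column of the adjugate of $N$ gives $v_i$. The map $f\mapsto f(z_1,\eta_i)v_i$ identifies the completed local cokernel of $N$ with $\mathbb C[[z_1]]$.

Since $\beta_i\neq0$, the part of $\mathcal T$ at this point is $\mathbb C[z_1]/(z_1^{r_1})$. Its submodules are generated by $z_1^{a_i}$, $0\le a_i\le r_1$. The same holds at $(\alpha_j,0)$ with the axes exchanged.

Submodules $S\subset\mathcal T$ are therefore given by pairs $(a,b)$, and membership in $S$ is condition (4). The map $\rho_S$ is bijective exactly when (3) holds and the pattern is poised. Multiplying (8) by $\Delta$ gives (5).

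For real $K$, apply Theorem 3 over $\mathbb R$. Real submodules correspond to conjugation-invariant complex ones, and bijectivity of $\rho_S$ is unaffected by complexification. ∎

### 4.3 Interpolation along arcs

An *arc* is a pair of polynomials $\gamma=(\eta(x),v(x))$, with $v$ a column of length $c$. For a space $V\subset\mathbb C[x,y]^{1\times c}$, put
$$V(\gamma,a)=\{f\in V:f(x,\eta(x))v(x)=O(x^a)\}.$$
Only the coefficients of $\gamma$ below order $a$ matter. Let $V_s$ be the subspace of elements of $V$ divisible by $x^s$.

**Lemma 1.** *If $V$ is finite-dimensional and $\gamma$ is generic, then*
$$\dim V(\gamma,a)\le\max_{0\le s\le a}\big[\dim V_s-(a-s)\big].$$

*Proof.* The inequality is a Zariski-open condition, so one arc suffices. We may use an analytic arc and truncate it. Put $m_s=\dim V_s-\dim V_{s+1}$ and
$$\mu=\max_{0\le s\le a}\big(s-m_0-\dots-m_{s-1}\big)\ge0.$$
We must show that the $a$ conditions have rank at least $a-\mu$ on $V$.

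Choose a basis $x^sg_{s,k}$, $0\le k<m_s$, of $V$ adapted to the spaces $V_s$. For each $s$, the rows $g_{s,k}(0,y)$ are independent. Let $\hat v(y)=(1,y^M,\dots,y^{(c-1)M})^\top$, where $M$ exceeds all degrees in $V$. For each $s$, the scalar polynomials $g_{s,k}(0,y)\hat v(y)$ are then independent as well.

Choose $y_0$ at which none of their Wronskians vanishes. After a change of basis for each $s$,
$$g_{s,k}(0,y_0+u)\,\hat v(y_0+u)=u^k+O(u^{k+1}).$$
With $L=\dim V$ and $\varepsilon\neq0$, take the arc parameterized by
$$x=\varepsilon^L\tau e^\tau,\qquad y=y_0+\varepsilon\tau,\qquad v=\hat v(y).$$
Since $x$ and $\tau$ are both local coordinates on it, they define the same orders of vanishing. Along the arc,
$$\varepsilon^{-(Ls+k)}x^sg_{s,k}\hat v\ \longrightarrow\ \tau^{s+k}e^{s\tau}\qquad(\varepsilon\to0),$$
coefficient by coefficient. It thus suffices to bound the rank of the Taylor coefficients below order $a$ of these limit functions.

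For a polynomial $q$, applying $q(d/d\tau)$ to $\tau^je^{s\tau}$ at $\tau=0$ gives $q^{(j)}(s)$. So this rank is $a-\dim\Pi$, where
$$\Pi=\{q\in\mathbb R[\lambda]:\deg q<a,\ q^{(s+k)}(s)=0\text{ for all }s\text{ and }0\le k<m_s\}.$$

Suppose $\dim\Pi>\mu$. Then some nonzero $q\in\Pi$ vanishes to order at least $\mu$ at $-1$. Let $e=\deg q$. We claim that for $0\le s\le e$, the polynomial $q^{(s)}$ has at least
$$\mu+m_0+\dots+m_s-s$$
zeros in $(-\infty,s]$, counted with multiplicity. This is clear for $s=0$. In passing from $s$ to $s+1$, Rolle's theorem loses at most one zero in $(-\infty,s]$, while $m_{s+1}$ further zeros lie at $s+1$. This proves the claim.

For $s=e$, the count is at least one, by the definition of $\mu$ and because $e+1\le a$. But $q^{(e)}$ is a nonzero constant. Hence $\dim\Pi\le\mu$. ∎

**Lemma 2.** *Let $(a,b)$ be admissible. For generic arcs $(\eta_i,v_i)$ of degree below $r_1$ and $(\xi_j,w_j)$ of degree below $r_2$, chosen without reference to a kernel, no nonzero $f\in\mathcal P_{r_1-1,r_2-1}$ satisfies (4).*

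*Proof.* One choice of arcs suffices. Start with $V=\mathcal P_{r_1-1,r_2-1}$ and impose the arcs one at a time. Let $V_{s,t}$ be the subspace of the current $V$ divisible by $z_1^sz_2^t$. We maintain the bounds
$$\dim V_{s,t}\le\max_{\substack{s\le s'\le r_1\\ t\le t'\le r_2}}\Big[c(r_1-s')(r_2-t')-\sum_i(a_i-s')_+-\sum_j(b_j-t')_+\Big],\tag{11}$$
where the sums run over the arcs imposed so far. They hold initially.

To impose an arc of length $a_i$, choose it so that Lemma 1 applies to all the finitely many spaces $V_{s,t}$. The new space $V'$ satisfies
$$\dim V'_{s,t}\le\max_{s\le\sigma\le r_1}\big[\dim V_{\sigma,t}-(a_i-\sigma)_+\big].$$
Insert (11) and use $(a_i-\sigma)_+\ge(a_i-s')_+$ for $s'\ge\sigma$. This gives (11) for $V'$. Arcs on the other axis are treated symmetrically. At the end, (6) and (11) give $\dim V\le0$. ∎

### 4.4 Proof of Theorem 2

*Necessity.* The rows in $\mathcal P_{r_1-1,r_2-1}$ divisible by $z_1^sz_2^t$ form a space of dimension $c(r_1-s)(r_2-t)$. On this space, (4) imposes at most $\sum_i(a_i-s)_++\sum_j(b_j-t)_+$ conditions. So a poised pattern satisfies (6).

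*A parameterization of regular kernels.* Call data $(\beta_i,v_i^0)_{i\le cr_2}$ *nondegenerate* if the $\beta_i$ are distinct and nonzero and the stacked vectors
$$(v_i^0;\ \beta_iv_i^0;\ \dots;\ \beta_i^{r_2-1}v_i^0)$$
form a basis of $\mathbb C^{cr_2}$. This is a nonempty Zariski-open condition.

For such data, the linear equations $E_2(0)=I$ and $E_2(\beta_i)v_i^0=0$ determine a unique matrix polynomial $E_2$ of degree at most $r_2$. Its determinant has exactly the roots $\beta_i$. Conversely, the roots and null vectors of $N(0,z_2)$ for a regular kernel are nondegenerate, because the stacked vectors are eigenvectors of a block companion matrix with distinct eigenvalues.

Define $E_1$ in the same way on the other axis. The regular kernels are then exactly
$$N=N_0\big(E_1(z_1)+E_2(z_2)-I\big)+z_1z_2M,\tag{12}$$
with $N_0$ invertible and the rows of $M$ in $\mathcal P_{r_1-1,r_2-1}$.

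Let $\widetilde{\mathcal K}$ be the variety of regular kernels together with orderings of both sets of roots. By (12), it is the image of an irreducible variety, hence irreducible. It is a finite cover of the set of regular kernels.

*Sufficiency.* Fix an admissible pattern. By Lemma 2, choose arcs for which the evaluation map
$$\operatorname{ev}:\mathbb C[z_1,z_2]^{1\times c}\to Y=\bigoplus_i\mathbb C[z_1]/(z_1^{a_i})\ \oplus\ \bigoplus_j\mathbb C[z_2]/(z_2^{b_j})$$
defined by (4) is bijective on $\mathcal P_{r_1-1,r_2-1}$. We may also require the initial values of the arcs to be nondegenerate. The map $\operatorname{ev}$ is a module homomorphism when $z_2$ acts on the $i$-th summand by $\eta_i$, and $z_1$ acts on the $j$-th summand by $\xi_j$.

Form $E_1,E_2$ from these initial values. For each row $f$ of $E_1+E_2-I$, all components of $\operatorname{ev}(f)$ have zero constant term. Since the $\beta_i$ and $\alpha_j$ are nonzero, this means $\operatorname{ev}(f)\in z_1z_2Y$. We can therefore choose $M$ in (12), with $N_0=I$, so that $\operatorname{ev}$ annihilates all rows of $N$.

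Also $\Delta Y=0$, so $Y$ is a quotient of the module (10). It has length $a_i$ at $(0,\beta_i)$ and length $b_j$ at $(\alpha_j,0)$. By Section 4.2 there is only one such quotient. Hence $(a,b)$ is poised for this regular kernel.

The Taylor coefficients of the branches and null vectors are locally regular functions on $\widetilde{\mathcal K}$. So the points at which $(a,b)$ is not poised form a closed subset, which we have just shown to be proper. By irreducibility it has smaller dimension, and its image lies in a proper algebraic set of kernels. Taking the union over the finitely many admissible patterns proves sufficiency.

*Real realizations.* Let $c$ be even. On each axis, group the roots into conjugate pairs and pairs of real roots. Patterns that are constant on these pairs are conjugation-invariant. Dividing (3) and (6) by two shows that $\nu(c/2,r_1,r_2)$ of them are admissible.

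*Counting.* For $r_1=r_2=1$, only (3) matters, which gives $\binom{2c}{c}$.

For $r_1=r_2=2$, condition (3) says that the $4c$ entries contain equally many zeros and twos, say $k$ of each. Inequality (6) at $(s,t)=(1,1)$ says $k\ge c$. At $(1,0)$ its left side is $4c-\#\{i:a_i\ge1\}\ge2c$, so it holds automatically, and likewise at $(0,1)$. The remaining cases are trivial.

For (7), choose all $a_i,b_j$ independently and uniformly. Their sum has mean $cr_1r_2$ and variance $cr_1r_2(r_1+r_2+4)/12$. By the local central limit theorem, the probability of (3) is asymptotic to the square root in (7).

Now put $\sigma=r_1-s\geq1$ and $\tau=r_2-t\geq1$, with $(s,t)\ne(0,0)$. The mean of the left side of (6), divided by $c$, is
$$\frac{r_2\,\sigma(\sigma+1)}{2(r_1+1)}+\frac{r_1\,\tau(\tau+1)}{2(r_2+1)}>\frac{r_2\sigma^2}{2r_1}+\frac{r_1\tau^2}{2r_2}\ge\sigma\tau.$$
By Hoeffding's inequality, each such constraint fails with probability exponentially small in $c$. This proves (7). ∎

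## 5. Examples and consequences

### 5.1 Standard and nonstandard realizations

In the realization of Pauli et al. (2024a), the second state stores delayed inputs. Thus $F_2$ contains the block $z_1^{r_1}I$, which forces all $b_j=0$ and hence all $a_i=r_1$. Exchanging the axes gives the pattern $a_i=0$, $b_j=r_2$. We call these two realizations *standard*.

By (5), every state of every minimal realization of a regular kernel is a finite impulse response filter of the input. Even so, the realization may need feedback loops.

**Example 1.** Take the $3\times3$ kernel with
$$N=2-3z_1-z_2+z_1^2+3z_1z_2-z_2^2-z_1^2z_2.$$
Its roots are $\beta=(1,-2)$ and $\alpha=(1,2)$. For $a=b=(2,0)$, we may take
$$F_1=\begin{bmatrix}(z_2-1)(z_1-z_2-1)\\ z_2(z_2-1)(z_1-1)\end{bmatrix},\qquad F_2=\begin{bmatrix}(z_1-1)^2(1-z_2)\\(1-z_1)(1-z_2)+z_1^2z_2\end{bmatrix}.$$
Equation (5) gives
$$\left[\begin{array}{c|c}A&B\\\hline C&D\end{array}\right]=\left[\begin{array}{rrrr|r}1&-1&-1&0&0\\1&-1&0&-1&1\\-1&2&0&1&-1\\0&1&0&0&1\\\hline1&0&1&0&0\end{array}\right].$$
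Both block columns of $A$ have full column rank, a property preserved by similarity. In a signal flow graph without loops, some state feeds no state, so $A$ would have a zero column. Hence no change of state basis removes the loops.

### 5.2 Lipschitz bounds

For a real realization, let $\gamma_*$ be the infimum of all $\gamma>0$ for which some $P=\operatorname{diag}(P_1,P_2)\succ0$ satisfies
$$\begin{bmatrix}A&B\\C&D\end{bmatrix}^{\!\top}\begin{bmatrix}P&0\\0&I\end{bmatrix}\begin{bmatrix}A&B\\C&D\end{bmatrix}\preceq\begin{bmatrix}P&0\\0&\gamma^2I\end{bmatrix}.\tag{13}$$
This number bounds the $\ell_2$ Lipschitz constant of the layer and is invariant under similarity. For a regular kernel, Theorem 1 reduces its minimization over all minimal realizations to finitely many semidefinite programs. The gain over the standard choices can be large.

**Proposition 1.** *Let $k\ge2$ be a power of two and $\varepsilon>0$. There is a regular real $k\times k$ kernel with $c=2k$ for which both standard realizations have $\gamma_*\ge\sqrt k-\varepsilon$, while another real minimal realization has $\gamma_*\le1+\varepsilon$.*

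*Proof.* Let $H$ be an orthogonal $k\times k$ matrix with entries $\pm k^{-1/2}$, and put $\Lambda(z)=\operatorname{diag}(z^{-i})_{i=0}^{k-1}$. Consider
$$G^0=\operatorname{diag}\big(\Lambda(z_1)H\Lambda(z_2),\ \Lambda(z_2)H\Lambda(z_1)\big).$$
Replace each of the $4k$ scalar filters by a nearby real polynomial of degree $k-1$ in $z^{-1}$, with all roots distinct and nonzero. The resulting kernel is regular.

Cascading 1-D realizations in each block gives order $(c(k-1),c(k-1))$, which is minimal. Each 1-D factor has gain close to one. Adding suitably scaled storage functions from the 1-D bounded real lemma gives $\gamma_*\le1+\varepsilon$ for a small perturbation.

For the lower bound, we use the standard device of substituting noncommuting operators for the delays (Paganini, 1996). Tensor (13) with an identity matrix and replace the delays by orthogonal matrices $U_1,U_2$. The storage terms cancel. For the realization of Pauli et al., whose state equations have no loops, this gives
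$$\gamma_*\ge\Big\|\sum_{t}K[t_1,t_2]\otimes U_1^{t_1}U_2^{t_2}\Big\|.$$
The second block of $G^0$ yields the block matrix $[H_{ij}U_1^jU_2^i]_{i,j}$.

Take an orthonormal basis $e_{ij}$ of $\mathbb R^{k^2}$, indexed modulo $k$, and put $e'_{ij}=\operatorname{sign}(H_{ij})e_{ij}$. Define $U_2e_{ij}=e_{i+1,j}$ and $U_1e'_{ij}=e'_{i,j-1}$. The block matrix maps $(e_{0j})_j$ to $\sqrt k\,(e'_{i0})_i$, so its norm is at least $\sqrt k$. A small perturbation leaves at least $\sqrt k-\varepsilon$. The first block gives the same bound for the other standard realization. ∎

### 5.3 Kernels outside the regular case

If we only assume that $K[r_1,r_2]$ is invertible, then $N$ is singular at only finitely many points of the two axes. Hence still $\mathcal H=\mathcal H_0$ and $\delta_i=cr_i$. Theorem 3 therefore lists all minimal realizations under the hypothesis of Pauli et al. (2024a, Theorem 2).

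The list can then be infinite. For $G=gI_2$ with $g$ scalar and regular, split the channel space into two lines and use a different standard realization on each. Different splittings give different submodules of $\mathcal T$.

Unequal channel sizes behave differently.

**Corollary 1.** *If $c_{\rm in}\ne c_{\rm out}$ and $r_1,r_2\ge1$, a generic convolutional layer has no absolutely minimal realization. It needs more than $\min(c_{\rm in},c_{\rm out})(r_1+r_2)$ states.*

*Proof.* By transposition, assume $c_{\rm out}>c_{\rm in}=m$. Rank-deficient $c_{\rm out}\times m$ matrices have codimension at least two. So a generic $N$, homogenized, has full column rank at every point of the projective lines $z_1=0$ and $z_2=0$. Hence $\mathcal E=\mathcal H=\Delta^{-1}\mathcal O(r_1,r_2)^m$, $\delta_i=mr_i$ and $\mathcal T=0$. As $H^0(\mathcal H(-1,-1))\ne0$, the map $\rho_S$ is not bijective. ∎

## 6. Conclusion

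The absolutely minimal realizations of a causal rational 2-D transfer matrix are classified by submodules of one finite-dimensional module. For regular convolutional layers with equal channel sizes, this gives a finite, explicit list of all minimal realizations. For generic such layers we determined the list and its length exactly.

We have not determined the minimal order when no absolutely minimal realization exists, which includes generic layers with unequal channel sizes. It also remains open how to select the pattern with the best Lipschitz bound without enumeration.
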